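# Probabilistic Contrastive Learning Recovers Multi-modal Posteriors, the Temperature, and the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirchhof, Kasneci and Oh (2023) proved that the MCInfoNCE loss recovers the posteriors of a stochastic generative process up to a rotation. Their theorem needs unimodal von Mises–Fisher (vMF) posteriors, a known temperature and latent dimension, uniform true and learned marginals, and infinitely many negatives. They left multi-modal posteriors open. We prove recovery for finite vMF mixtures with an unknown number of components, an unknown temperature, and an unknown dimension. This holds under a non-degeneracy condition that is met, for example, when the component parameters have a joint density. A kernel form of the loss gives the same guarantee with one negative and without either uniformity assumption. In the original unimodal setting, in dimension at least four, we remove the known temperature without adding any assumption. Counterexamples show that mixtures are not identifiable in general and that MCInfoNCE can be biased with finitely many negatives.

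## 1. Introduction

An ambiguous input is compatible with many latent vectors, so an encoder should describe it by a distribution. Kirchhof et al. (2023, Theorem 4.4) showed that contrastive supervision can determine this distribution when it is a single vMF.

Two questions remain. First, an image that shows either of two dissimilar objects has a posterior with several modes. Kirchhof et al. propose this case as future work. Second, the two inputs of a positive pair differ both because their latents differ and because they are observed with noise. A known temperature tells the learner how to divide the variation between these causes, but in practice the temperature is tuned or learned.

Neither question has an automatic answer. We exhibit two-component posteriors whose weights can be exchanged without changing the loss. In the Gaussian analogue of the model, variances add, so posterior variance can be traded exactly against temperature.

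Our main tool is the identity $\Delta_\theta e^{\theta\cdot z}=e^{\theta\cdot z}$ for unit vectors $z$. An optimal encoder preserves all linear relations between posteriors, including this differential equation. This forces the predicted components to move rigidly with the true ones.

| | Kirchhof et al. | Theorem 4.5 | Theorem 4.7(i) |
|---|---|---|---|
| Posteriors | one vMF | finite vMF mixtures | one vMF |
| Temperature | known | identified | identified |
| Dimension | known | identified | known, at least 4 |
| Uniform marginals, infinitely many negatives | assumed | not needed with the kernel loss | as in their theorem |
| Non-degeneracy condition | none | required | none |

In summary, **(1)** we identify multi-modal posteriors together with the temperature and the dimension. **(2)** We remove the known temperature from the original theorem in dimension at least four. **(3)** We give counterexamples that explain our hypotheses. All results concern population losses.

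## 2. Related Works

**Nonlinear ICA.** Building on Wang and Isola (2020), Zimmermann et al. (2021) proved that InfoNCE inverts an injective generative process. Rusak et al. (2025) treat anisotropic positive pairs, and Zaliaduonis et al. (2026) treat positive pairs with restricted support. These results concern point embeddings.

**Recovering Posteriors.** The closest result is that of Kirchhof et al. (2023), whose cross-entropy reduction is our starting point. Bergenstråhle et al. (2026) recover nonparametric posteriors up to a measure-preserving map. Their completeness criterion uses two observations on each side of a pair, and they show that one observation per side can fail. We use ordinary pairs and recover the posteriors up to an orthogonal map. Classical mixture identifiability (Kent, 1983) recovers components from a given density. Here only inner products between unknown densities are given, for an unknown kernel.

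**Probabilistic Embeddings.** Scoring pairs by inner products of distributions is well established (Jebara et al., 2004; Brümmer et al., 2018; Uesaka et al., 2025). So is the consistency of ranking losses with finitely many negatives (Ma and Collins, 2018; van den Oord et al., 2018). Our kernel loss combines these ideas. Our contribution is the description of the minimizers.

**Analytic Tools.** Equation (7) below adapts the characterization of harmonic morphisms by Fuglede (1978) and Ishihara (1979). The weight exchange in Section 5 follows the factorization idea for homometric sets (Rosenblatt and Seymour, 1982).

## 3. Multi-modal Generative Processes

Let $D\ge2$, and let $\sigma$ be the uniform probability measure on $\mathcal S^{D-1}$. A latent $z$ with prior $\pi$ generates an input $x$ through a likelihood $P(x|z)$. Write $P$ for the law of $x$ and $P_x$ for the posterior of $z$.

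The latents of a positive pair have law proportional to $e^{\tau z\cdot z^+}\pi(dz)\pi(dz^+)$ and generate their inputs independently. Negatives are independent draws from $P$. For $\pi=\sigma$ this is the process of Kirchhof et al. with $\kappa_{\rm pos}=\tau$. We call $\tau>0$ the temperature parameter.

For finite signed measures on the sphere, put

$$\langle\nu,\nu'\rangle=\iint e^{\tau z\cdot z'}d\nu\,d\nu'=\sum_{n\ge0}\frac{\tau^n}{n!}\Big(\int z^{\otimes n}d\nu\Big)\cdot\Big(\int z^{\otimes n}d\nu'\Big).\tag{1}$$

Moments determine such measures, so this is an inner product. Its completion $\mathcal H$ is separable, and weakly convergent probability measures converge in $\mathcal H$. By Bayes' rule, positive pairs have density

$$r(x,x')=\langle P_x,P_{x'}\rangle/\|\pi\|^2$$

with respect to $P\otimes P$.

For $\theta\in\mathbb R^D$, let $e_\theta=e^{\theta\cdot z}\sigma(dz)$, and let $v_\theta$ be its normalization. Thus $v_{\kappa\mu}$ is the vMF with location $\mu$ and concentration $\kappa$. A *finite mixture* is a measure $\sum_{i=1}^k w_ie_{\theta_i}$ with positive $w_i$ and distinct *component parameters* $\theta_i$.

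A subset of $\mathbb R^n$ is *$d$-thin* if countably many real-analytic submanifolds of dimension less than $d$ cover it. It is *thin* if it is $n$-thin. Thin sets have Lebesgue measure zero.

**Assumption 3.1 (Free components).** For some $k\ge1$ there is a measurable set $\mathcal X_0$ of inputs on which $P_x$ is a finite mixture with exactly $k$ component parameters $\Theta(x)=(\theta_1(x),\dots,\theta_k(x))$. For every $P$-null set $\mathcal N$, the set $\Theta(\mathcal X_0\setminus\mathcal N)\subset\mathbb R^{kD}$ is not thin.

It suffices that the law of $\Theta$ on $\mathcal X_0$ has a nonzero absolutely continuous part. The set $\mathcal X_0$ may have arbitrarily small positive probability. The weights are unrestricted, and no continuity in $x$ is required.

For an example, take $\pi=\sigma$ and $x=A_iz+\varepsilon$, with a hidden random mechanism $i\in\{1,\dots,k\}$ and standard Gaussian noise. Suppose $A_i^\top A_i=s_i^2I$ and $[A_1\cdots A_k]$ has rank $kD$. Then $P_x$ is a mixture with component parameters $A_i^\top x$, which have a joint density. Any injective measurable distortion of $x$ may follow.

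## 4. Probabilistic Contrastive Learning with Unknown Temperature

### 4.1 Two Losses for Probabilistic Embeddings

A *model* consists of a dimension $\hat D\ge2$, a parameter $\hat\tau>0$, and a measurable encoder $x\mapsto Q_x$ into the probability measures on $\mathcal S^{\hat D-1}$. Its marginal is $q=\int Q_x\,dP$. Inner products of predictions use $\hat D$ and $\hat\tau$ in (1), which defines a space $\hat{\mathcal H}$. The *true model* is $(D,\tau,x\mapsto P_x)$.

Let $x$ be an anchor, $x_0$ its positive, and $x_1,\dots,x_M$ negatives. MCInfoNCE is

$$\mathcal L^{\rm MC}_M=-\mathbb E\log\mathop{\mathbb E}_{z\sim Q_x,\ z_i\sim Q_{x_i}}\frac{e^{\hat\tau z\cdot z_0}}{\frac1M\sum_{i=0}^Me^{\hat\tau z\cdot z_i}},$$

and $\mathcal L^{\rm MC}_\infty$ is its limit as $M\to\infty$. Averaging the numerator and denominator separately gives, up to a constant, the *kernel loss*

$$\mathcal L^{\rm K}_M=-\mathbb E\log\frac{\langle Q_x,Q_{x_0}\rangle}{\sum_{i=0}^M\langle Q_x,Q_{x_i}\rangle}.$$

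### 4.2 Provably Learning Multi-modal Posteriors

We first show that a minimizer induces a scaled linear isometry on posteriors (Proposition 4.1). We then extract an analytic family in which one true component moves (Proposition 4.2). This family bounds the learned dimension from below (Proposition 4.3) and determines the isometry up to finite rank (Proposition 4.4). Positivity removes the finite-rank error (Theorem 4.5). All proofs are in Appendix A.

**Proposition 4.1 (Minimizers match inner products).** *For each $M\ge1$, the true model minimizes $\mathcal L_M^{\rm K}$ over all models. A model attains this minimum if and only if, for some $\alpha>0$,*

$$\langle Q_x,Q_{x'}\rangle=\alpha^2\langle P_x,P_{x'}\rangle\qquad P\otimes P\text{-a.e.}\tag{2}$$

*If $\pi=\sigma$, the true model also minimizes $\mathcal L^{\rm MC}_\infty$, and a model with uniform $q$ attains that minimum if and only if (2) holds.*

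*Under (2), there are a closed subspace $\mathcal V\subset\mathcal H$ and a linear map $U:\mathcal V\to\hat{\mathcal H}$ such that $U/\alpha$ is an isometry and $UP_x=Q_x$ almost surely.*

We call a model *optimal* if it satisfies (2). This covers every minimizer of the kernel loss, and every minimizer of asymptotic MCInfoNCE under the uniformity assumptions of Kirchhof et al.

In the next three propositions, Assumption 3.1 holds, the model is optimal, and $Q_x$ is a finite mixture for $x\in\mathcal X_0$. Its number of components may depend on $x$ and need not be bounded.

**Proposition 4.2 (One component can be moved analytically).** *There are an open ball $B\subset\mathbb R^D$, a space $W$ spanned by $k-1$ measures $e_\eta$, and an analytic map $\theta\mapsto\omega_\theta\in W$ such that, for $\theta\in B$,*

$$\nu_\theta:=e_\theta+\omega_\theta\in\mathcal V,\qquad U\nu_\theta=\sum_{j=1}^Ku_j(\theta)\,e_{\phi_j(\theta)}.\tag{3}$$

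*Here $u_j:B\to(0,\infty)$ and $\phi_j:B\to\mathbb R^{\hat D}$ are analytic, and the $\phi_j(\theta)$ are distinct for each $\theta$.*

A sphere of lower dimension has too few low-order moments to carry this family.

**Proposition 4.3 (The dimension cannot shrink).** *We have $\hat D\ge D$.*

The equation $\Delta_\theta e_\theta=e_\theta$ gives the opposite inequality and determines the maps $\phi_j$. Write $R_\#$ for the pushforward by an orthogonal matrix $R$.

**Proposition 4.4 (Components move rigidly).** *We have $\hat D=D$ and $\hat\tau=\tau$. For some orthogonal $R$, the operator $U-\alpha R_\#$ has finite rank on $\mathcal V$.*

This leads to our main result.

**Theorem 4.5 (Optimal models identify posteriors, temperature and dimension).** *Let Assumption 3.1 hold. Consider an optimal model whose predictions on $\mathcal X_0$ are finite mixtures. Then $\hat D=D$ and $\hat\tau=\tau$. Suppose also that one of the following holds:*

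*(a) Assumption 3.1 holds with $k=1$.*

*(b) Almost all $P_x$ and $Q_x$ are finite mixtures, and each fixed $\theta\in\mathbb R^D$ is a component parameter of $P_x$ with probability zero.*

*Then there is a single orthogonal matrix $R$ such that*

$$Q_x=R_\#P_x\qquad\text{for }P\text{-almost every }x.$$

In particular, the encoder recovers the number of components and all their weights, locations and concentrations. In case (a), both $P_x$ and $Q_x$ may be arbitrary probability measures outside $\mathcal X_0$. In case (b), no input needs a single-vMF posterior. The example of Section 3 satisfies the conditions on $P_x$ in (b).

For single-vMF predictions, MCInfoNCE does not need the constraint on $q$ either.

**Corollary 4.6 (MCInfoNCE enforces uniformity).** *Let $\pi=\sigma$, and let Assumption 3.1 hold with $k=1$. Suppose a model minimizes $\mathcal L^{\rm MC}_\infty$, has $\hat D\le D$, and predicts single vMFs on $\mathcal X_0$. Then $q$ is uniform, and all conclusions of Theorem 4.5 hold.*

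### 4.3 Provably Learning the Temperature without Free Components

The setting of Kirchhof et al. includes processes that violate Assumption 3.1, such as those with constant concentration. For these we use a different argument. When concentrations are bounded, a uniform marginal forces $U$ to be defined on a hypersurface of vMFs. The geometry of this hypersurface determines the temperature.

**Theorem 4.7 (The temperature need not be known).** *Let $\pi=\sigma$ and $\hat D=D\ge4$. Let $P_x=v_{\theta(x)}$ and $Q_x=v_{\hat\theta(x)}$, with $\theta(x),\hat\theta(x)\ne0$. Suppose the model is optimal and at least one of the following holds: (i) $q$ is uniform; (ii) $|\theta(x)|$ is essentially bounded; (iii) $\hat\tau\le\tau$. Then $\hat\tau=\tau$, and $\hat\theta(x)=R\theta(x)$ almost surely for an orthogonal matrix $R$.*

For $D\ge4$, case (i) is the theorem of Kirchhof et al., for the same loss, with the hypothesis of a known $\kappa_{\rm pos}$ deleted.

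## 5. Counterexamples

The following examples all have $\pi=\sigma$, uniform $q$, and the correct dimension and temperature.

**Dependent Components.** Assumption 3.1 cannot be dropped from Theorem 4.5(b). Fix an orthogonal $O$ with $O^2\neq I$, and $w\in(0,1)$ with $w\ne\frac12$. Let $x=z+\varepsilon$ with probability $w$ and $x=O^\top z+\varepsilon$ otherwise, with standard Gaussian $\varepsilon$. Compare

$$P_x=w\,v_x+(1-w)v_{Ox}\qquad\text{and}\qquad Q_x=(1-w)v_x+w\,v_{Ox}.$$

Both families have inner products

$$\big(w^2+(1-w)^2\big)\langle v_x,v_{x'}\rangle+w(1-w)\big(\langle v_x,v_{Ox'}\rangle+\langle v_{Ox},v_{x'}\rangle\big),$$

so $Q$ is optimal. By Lemma A.1, $Q_x=R_\#P_x$ almost surely would require $R=O$ and $RO=I$. This contradicts $O^2\ne I$.

**Unrestricted Encoders.** The finite-mixture restriction on $\mathcal X_0$ cannot be dropped. Let $x=\kappa\mu$, with $\kappa$ uniform on $[1,2]$ and $\mu\sim v_{\kappa z}$. Then $P_x=v_x$, and Assumption 3.1 holds. Let $m_x$ be the mean of $P_x$. For an orthogonal $O\ne I$ close to $I$, put

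$$Q_x=P_x+D\,\big(z\cdot(O-I)m_x\big)\,\sigma(dz).$$

This is a probability measure, since the densities of the $P_x$ are uniformly bounded below. It rotates the degree-one spherical harmonic part of $P_x$ and keeps the other parts, so (2) holds by (4) below. By Lemma A.1, $Q_x$ is almost surely not a rotated vMF.

**Finitely Many Negatives.** The finite-$M$ guarantee for the kernel loss does not transfer to MCInfoNCE, even when its inner expectation is computed exactly.

**Proposition 5.1 (MCInfoNCE can reward overconfidence).** *For every $M\ge1$ and $D>75(M+1)^2$, there is a process with single-vMF posteriors for which doubling all true concentrations strictly lowers $\mathcal L_M^{\rm MC}$.*

## 6. Discussion

**The Role of Ambiguity.** With Dirac posteriors, temperature and dimension are not jointly identifiable. For any $\hat\tau>\tau$, the embedding $z\mapsto(\sqrt{\tau/\hat\tau}\,z,\sqrt{1-\tau/\hat\tau})$ satisfies (2). By Theorem 4.5(a), a small fraction of ambiguous inputs with free vMF posteriors removes this freedom for encoders that predict finite mixtures on them.

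**Limitations.** We prove exact identifiability, without a convergence rate. Concentrated vMFs are nearly Gaussian, so the temperature may be hard to estimate. Assumption 3.1 is sufficient, but we do not characterize all identifiable mixture families. Without it, we leave the unknown temperature open for $D\in\{2,3\}$. For MCInfoNCE with mixture predictions on $\mathcal X_0$, we retain the assumption that $q$ is uniform.

## 7. Conclusion

Ordinary contrastive pairs determine non-degenerate vMF mixture posteriors up to one orthogonal map. They also determine the temperature and the latent dimension, and one negative suffices with the kernel loss. When the components are tied together, even a global minimizer can assign them the wrong probabilities.

## A. Proofs

### A.1 Preliminaries

The Funk–Hecke formula states that a spherical harmonic $Y$ of degree $l$ satisfies

$$\int e^{s\,\xi\cdot z}Y(\xi)\,d\sigma(\xi)=a_l(s)Y(z),\qquad a_l(s)=\sum_{j\ge0}\frac{(s/2)^{l+2j}}{j!\,(D/2)_{l+j}},\tag{4}$$

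where $(\cdot)_n$ is the rising factorial. In particular, $v_\theta=e_\theta/a_0(|\theta|)$ and $\|\sigma\|^2=a_0(\tau)$.

For any open ball $B$, the functions $e^{\theta\cdot z}$ with $\theta\in B$ span a dense subspace of $L^2(\sigma)$. Indeed, a function orthogonal to them has zero Laplace transform by analyticity, and hence zero moments. Measures with $L^2$ densities are dense in $\mathcal H$ by weak approximation. So the $e_\theta$ with $\theta\in B$ also span a dense subspace of $\mathcal H$.

An *exponential polynomial* is a finite sum $\sum_jf_j(z)e^{\eta_j\cdot z}$ on the sphere, with distinct real vectors $\eta_j$ and polynomials $f_j$. Its *exponents* are the $\eta_j$ for which $f_j$ is not zero on the sphere. The next lemma follows the continuation idea of Kent (1983).

**Lemma A.1.** *An exponential polynomial vanishes on the sphere only if every $f_j$ does. Hence exponents are well defined, and a finite-dimensional space of exponential polynomials has finitely many exponents in total.*

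**Proof.** Choose a unit vector $\xi$ for which the $\eta_j\cdot\xi$ are distinct, and a unit vector $\xi'\perp\xi$. The identity on the circle $\xi\cos t+\xi'\sin t$ continues analytically to $t=is$. There the $j$th term has modulus $|L_j(e^s)|e^{(\eta_j\cdot\xi)\cosh s}$ for a Laurent polynomial $L_j$. Among the nonzero $L_j$, the term with the largest $\eta_j\cdot\xi$ would dominate as $s\to\infty$. Thus all $L_j$ vanish, and $f_j(\xi)=L_j(1)=0$. Such $\xi$ are dense. For the last claim, take a basis. ∎

**Lemma A.2.** *Let $F$ be real-analytic on an open subset of $\mathbb R^n\times\mathbb R^m$, and let $d\ge1$. Suppose the projection of $\{F=0\}$ to $\mathbb R^n$ is not $d$-thin. Then there is an analytic map $\phi$ on a $d$-dimensional analytic submanifold of $\mathbb R^n$ with $F(\theta,\phi(\theta))=0$.*

**Proof.** The zeros of a nonzero analytic function $f$ on a ball are covered by the countably many analytic hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$.

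Suppose no such $\phi$ exists. We show by induction on $\dim Y$ that $Y\cap\{F=0\}$ has $d$-thin projection for every analytic submanifold $Y$ of the domain. This is clear in dimension zero. By taking countably many charts, we may assume that $Y$ is a coordinate ball. If $F|_Y\not\equiv0$, apply the first observation and the induction hypothesis.

Otherwise, let $\varrho$ be the maximal rank of the projection on $Y$. If $\varrho\ge d$, the projection embeds some $d$-dimensional analytic submanifold of $Y$, and its inverse gives $\phi$. So $\varrho<d$. If $\varrho=0$, the image is a point. If $\varrho>0$, fix a $\varrho\times\varrho$ minor of the Jacobian that is not identically zero. Where it is nonzero, the constant rank theorem covers the image by countably many $\varrho$-dimensional analytic submanifolds. Its zero set is handled by the first observation and induction.

Taking $Y$ to be the whole domain gives a contradiction. ∎

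### A.2 Proof of Proposition 4.1

*Kernel loss.* Let $x,x_0,\dots,x_M$ be independent with law $P$. Put $r_i=r(x,x_i)$ and $s_i=\langle Q_x,Q_{x_i}\rangle$. Let $\bar r$ and $\bar s$ be these vectors normalized to sum to one. By exchangeability,

$$\mathcal L^{\rm K}_M=-\mathbb E[r_0\log\bar s_0]=\frac1{M+1}\mathbb E\Big[\Big(\sum_jr_j\Big)\Big(-\sum_i\bar r_i\log\bar s_i\Big)\Big].$$

By Gibbs' inequality, this is minimal exactly when $\bar s=\bar r$ almost surely. That follows from (2), and so holds for the true model. Conversely, it gives $s_0/r_0=s_1/r_1$ almost surely. Thus $\langle Q_x,Q_{x'}\rangle/r(x,x')$ is almost everywhere a function of $x$ alone. It is symmetric, so it is constant.

*MCInfoNCE.* Let $Z(z)=\int e^{\hat\tau z\cdot z'}dq(z')$. After averaging over the negatives, $z_1,\dots,z_M$ are independent draws from $q$, independent of $z$. The fraction in the loss therefore differs from $e^{\hat\tau z\cdot z_0}/Z(z)$ by $O(M^{-1/2})$ in mean absolute value. Both are at least $e^{-2\hat\tau}/2$, and the logarithm is Lipschitz on that range. Hence

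$$\mathcal L^{\rm MC}_\infty=-\iint r\log\hat r\,dP\,dP,\qquad \hat r(x,x')=\langle Q_x/Z,Q_{x'}\rangle.\tag{5}$$

The function $\hat r$ is a probability density with respect to $P\otimes P$. For $\pi=\sigma$, the true model has $\hat r=r$, so the minimizers are exactly the models with $\hat r=r$ almost everywhere. If $q$ is uniform, $Z$ is constant and this condition is equivalent to (2).

*The operator.* Let $\Gamma\subset\mathcal H\oplus\hat{\mathcal H}$ be the closed span of the support of the law of $(P_x,Q_x)$. By (2) and continuity, the bilinear form $\langle\hat\nu,\hat\nu'\rangle-\alpha^2\langle\nu,\nu'\rangle$ vanishes for any two support points $(\nu,\hat\nu)$ and $(\nu',\hat\nu')$. It therefore vanishes on $\Gamma\times\Gamma$. Thus $\|\hat\nu\|=\alpha\|\nu\|$ on $\Gamma$, and $\Gamma$ is the graph of the required map $U$. ∎

### A.3 Proof of Proposition 4.2

For each $K$, consider the squared distance from

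$$\Big(\sum_{i=1}^kw_ie_{\theta_i},\ \sum_{j=1}^K\hat w_je_{\eta_j}\Big)$$

to the closed subspace $\Gamma$. It is analytic on the open set of parameters with positive weights, distinct $\theta_i$ and distinct $\eta_j$.

Project its zero set to $(\theta_1,\dots,\theta_k)$. The union of these projections over $K$ contains $\Theta(x)$ for almost every $x\in\mathcal X_0$, so one of them is not thin. Lemma A.2 with $d=kD$ expresses the remaining parameters of a zero as analytic functions on an open subset of $\mathbb R^{kD}$. Fix $\theta_2,\dots,\theta_k$, let $\theta=\theta_1$ range over a ball, and divide by $w_1$. This gives (3). ∎

### A.4 Proof of Proposition 4.3

Suppose $\hat D<D$. Choose a closed ball in $B$ with center $\theta_0$ and radius $\rho>0$. For a spherical polynomial $f=\sum_{j\le l}Y_j$, decomposed into harmonics, put $f_s=\sum_{j\le l}Y_j/a_j(s)$. The first term of the series in (4) gives, for fixed $s>0$ and $l\ge2$,

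$$\|f_s\|_{L^2}\le e^{Cl\log l}\|f\|_{L^2}.\tag{6}$$

Here and below, $C$ denotes constants independent of $l$. By (4),

$$\nu^f:=\int f_\rho(\xi)\,\nu_{\theta_0+\rho\xi}\,d\sigma(\xi)=f\,e_{\theta_0}+\omega^f,$$

where $\omega^f\in W$ is linear in $f$. By (3), $\nu^f\in\mathcal V$, and $U\nu^f$ is a signed measure of total variation at most $C\|f_\rho\|_{L^2}$.

The space of these $f$ has dimension of order $l^{D-1}$. Requiring that $\omega^f=0$ and that all moments of $U\nu^f$ up to order $m$ vanish imposes $O(m^{\hat D-1})$ linear conditions. Take $m=\lfloor\epsilon\,l^{(D-1)/(\hat D-1)}\rfloor$ with a small fixed $\epsilon>0$. For large $l$ there is a solution with $\|f\|_{L^2}=1$. By (1) and (6),

$$\|U\nu^f\|^2\le e^{Cl\log l}\sum_{n>m}\frac{\hat\tau^n}{n!}\le e^{Cl\log l-\frac12m\log m}.$$

On the other hand, (4) gives

$$\langle\nu^f,f_\tau\sigma\rangle=\int f^2e^{\theta_0\cdot z}d\sigma\ge e^{-|\theta_0|}.$$

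Cauchy–Schwarz and (6) imply $\|\nu^f\|\ge e^{-Cl\log l}$. Since $m/l\to\infty$, these bounds contradict $\|U\nu^f\|=\alpha\|\nu^f\|$. ∎

### A.5 Proof of Proposition 4.4

Call an index $j$ *moving* if $\phi_j$ is not constant. Some index moves. Otherwise the $U\nu_\theta$, and hence the $e_\theta$ with $\theta\in B$, would span a finite-dimensional space, contrary to Lemma A.1.

*(a) Each moving component solves the differential equation.* Since $|z|=1$, we have $(\Delta_\theta-1)e_\theta=0$. Therefore $(\Delta_\theta-1)\nu_\theta\in W\cap\mathcal V$. The bounded map $U$ commutes with differentiation, so the exponential polynomials

$$\sum_j(\Delta_\theta-1)\big(u_j(\theta)e^{\phi_j(\theta)\cdot z}\big),\qquad\theta\in B,$$

span a finite-dimensional space. By Lemma A.1, their exponents lie in a fixed finite set.

The $j$th summand is a polynomial in $z$ times $e^{\phi_j(\theta)\cdot z}$, and the $\phi_j(\theta)$ are distinct. If $j$ moves, analyticity shows that $\phi_j(\theta)$ avoids the finite set for a dense set of $\theta$. Its summand vanishes for those $\theta$, and by continuity for all $\theta\in B$.

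*(b) Each moving component is a rigid motion.* Drop the index $j$, and let $J$ be the $\hat D\times D$ Jacobian of $\phi$. By (a), every unit vector $z$ satisfies

$$\Delta u-u+z\cdot(2J\nabla u+u\Delta\phi)+u\,|J^\top z|^2=0.$$

Separating the even and odd parts in $z$ gives a function $\lambda\ge0$ such that, for each coordinate $\phi^a$ of $\phi$,

$$JJ^\top=\lambda^2I,\qquad\Delta u=(1-\lambda^2)u,\qquad\operatorname{div}(u^2\nabla\phi^a)=0.\tag{7}$$

Restrict to a ball on which $J\neq0$. There $J$ has rank $\hat D$, so $\hat D\le D$. Proposition 4.3 gives $\hat D=D$, and $\phi$ is conformal.

The cofactor matrix of $J$ is $\pm\lambda^{D-2}J$. Its rows are divergence-free by the Piola identity, so $\operatorname{div}(\lambda^{D-2}\nabla\phi^a)=0$. Comparison with (7) gives $\nabla(u^2/\lambda^{D-2})\cdot\nabla\phi^a=0$ for all $a$. Hence

$$u=C\lambda^{(D-2)/2}.$$

For $D=2$, this says that $u$ is constant. For $D\ge3$, Liouville's theorem says that a smooth conformal map is locally a Möbius map. So $\lambda$ is constant or equals $C'|\theta-\theta_*|^{-2}$, and $u$ is constant or a multiple of $|\theta-\theta_*|^{2-D}$. In all cases $\Delta u=0$.

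Now (7) gives $\lambda=1$. Thus $u$ is constant and $\phi$ is a local isometry, hence a rigid motion. By analyticity, each moving index has a constant $u_j>0$ and $\phi_j(\theta)=R_j(\theta+b_j)$ on all of $B$, with $R_j$ orthogonal.

*(c) Exactly one component moves.* Let $m_\theta$ be the sum of the moving terms of $U\nu_\theta$. A change of variables by the $R_j$ gives

$$\langle m_\theta,m_{\theta'}\rangle-\alpha^2\langle e_\theta,e_{\theta'}\rangle=\iint e^{\theta\cdot z+\theta'\cdot z'}\Lambda(z,z')\,d\sigma\,d\sigma,\tag{8}$$

where

$$\Lambda(z,z')=\sum_{i,j\text{ moving}}u_iu_j\,e^{b_j\cdot z'}e^{(b_i+\hat\tau R_i^\top R_jz')\cdot z}-\alpha^2e^{\tau z'\cdot z}.$$

Both $m_\theta-U\nu_\theta$ and $e_\theta-\nu_\theta$ lie in fixed finite-dimensional spaces. Since $U/\alpha$ is an isometry, the left side of (8) is a finite sum of products $f(\theta)g(\theta')$. By density of the exponentials, the integral operator with kernel $\Lambda$ has finite rank. By continuity of $\Lambda$, every $\Lambda(\cdot,z')$ lies in its range. Lemma A.1 shows that these functions have finitely many exponents in total.

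Fix moving indices $i,j$. For all but finitely many $z'$, the vector $b_i+\hat\tau R_i^\top R_jz'$ avoids these exponents, so its term must cancel. Only the last term of $\Lambda$ has a negative coefficient. Therefore

$$b_i+\hat\tau R_i^\top R_jz'=\tau z'.$$

By continuity this holds on the whole sphere. Comparing $z'$ with $-z'$ gives $b_i=0$. Taking $i=j$ gives $\hat\tau=\tau$, and then all $R_j$ equal one matrix $R$.

The $\phi_j$ are distinct, so only one index moves. Now $\Lambda=(u_j^2-\alpha^2)e^{\tau z\cdot z'}$, and finiteness of the set of exponents forces $u_j=\alpha$.

*(d) The error has finite rank.* We have shown that $m_\theta=\alpha R_\#e_\theta$. Thus $U-\alpha R_\#$ maps the closed span $\mathcal V_0$ of the $\nu_\theta$ into a finite-dimensional space. The closed subspace $\mathcal V_0+W$ contains all $e_\theta$ with $\theta\in B$, so it equals $\mathcal H$. Hence $\mathcal V_0$ has finite codimension in $\mathcal V$, which proves the claim. ∎

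### A.6 Proof of Theorem 4.5

Proposition 4.4 gives $\hat D=D$, $\hat\tau=\tau$, and a finite-rank operator $E=U-\alpha R_\#$.

Consider all finite mixtures $\nu\in\mathcal V$ for which $U\nu$ is also a finite mixture. The densities of the measures $E\nu$ are exponential polynomials in a finite-dimensional space. By Lemma A.1, their exponents lie in one finite set $\mathcal E$.

Suppose $R_\#\nu$ has no component parameter in $\mathcal E$. Then the coefficients of $E\nu$ at the points of $\mathcal E$ are those of $U\nu$, so $E\nu$ is a nonnegative measure. The kernel in (1) is pointwise positive, and therefore

$$\alpha^2\|\nu\|^2=\|\alpha R_\#\nu+E\nu\|^2\ge\alpha^2\|\nu\|^2+\|E\nu\|^2.$$

Hence $E\nu=0$.

In case (b), this applies to $\nu=P_x$ for almost every $x$. In case (a), $W=\{0\}$, so it applies to $\nu=e_\theta$ for all but finitely many $\theta\in B$. Continuity and density then give $\mathcal V=\mathcal H$ and $E=0$.

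In both cases $Q_x=\alpha R_\#P_x$ almost surely. Comparing total masses gives $\alpha=1$. ∎

### A.7 Proof of Corollary 4.6

By (5), $\hat r=r$ almost everywhere. Put

$$f(z')=\int\frac{e^{\hat\tau z\cdot z'}}{Z(z)}\,dq(z)-1.$$

Integrating $\hat r=r$ over its first argument gives $\int f\,dQ_x=0$ almost surely. The analytic function

$$F(\theta,\eta)=\int\Big(\langle v_\eta/Z,Q_{x'}\rangle-\frac{\langle v_\theta,P_{x'}\rangle}{a_0(\tau)}\Big)^2dP(x')+\Big(\int f\,dv_\eta\Big)^2$$

thus vanishes at the true and predicted parameters of almost every $x\in\mathcal X_0$. Lemma A.2 gives an analytic solution $\eta=\phi(\theta)$ on a ball in $\mathbb R^D$.

If $\phi(\theta)=\phi(\theta')$, then $\langle v_\theta-v_{\theta'},v_\zeta\rangle=0$ for a set of $\zeta$ that is not thin. By analyticity this holds for all $\zeta$, so $\theta=\theta'$. Thus $\phi$ is injective. By invariance of domain, $\hat D=D$ and the image of $\phi$ is open. Density of the exponentials now gives $f=0$.

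Since (1) is an inner product, $f=0$ implies $q/Z=\sigma/a_0(\hat\tau)$. Consequently

$$Z(z)=\frac1{a_0(\hat\tau)}\int e^{\hat\tau z\cdot z'}Z(z')\,d\sigma(z').$$

This is an average with strictly positive weights. Evaluating it at a maximum of $Z$ shows that $Z$ is constant. So $q=\sigma$, and Theorem 4.5(a) applies. ∎

### A.8 Proof of Theorem 4.7

It suffices to prove that $\hat\tau=\tau$ and $\alpha=1$. Indeed, the true and predicted inner products then agree for all pairs in the full-measure set where $UP_x=Q_x$, including pairs with $x=x'$. Proposition 4.3 of Kirchhof et al. states that two vMF families with this property, for the same $\tau$ and $D$, have equal concentrations and equal inner products between their locations. The locations then differ by an orthogonal map.

In steps (a)–(d), assume that the support $S$ of the law of $\theta(x)$ is compact.

*(a) The set $S$ is not $(D-1)$-thin.* We use a classical Runge-type argument. Let $\rho$ be the law of $\theta(x)$ weighted by $1/a_0(|\theta|)$, minus $\delta_0$. This measure is nonzero because $\theta(x)\ne0$. Since $\int P_x\,dP=\sigma$,

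$$\int e^{\theta\cdot z}\,d\rho(\theta)=0\qquad\text{for all }z\in\mathcal S^{D-1}.$$

Let $G$ be the integrable fundamental solution of $1-\Delta$, which is analytic away from zero. Choose $s$ with $S\subset\{|\theta|<s\}$. The functions $\theta\mapsto\int Y(z)e^{\theta\cdot z}d\sigma(z)$, for spherical harmonics $Y$, solve $\Delta u=u$ and are annihilated by $\rho$. By (4), they span a dense space of continuous functions on $\{|\theta|=s\}$. For $|y|>s$, the maximum principle therefore shows that their span approximates $G(y-\cdot)$ uniformly on $\{|\theta|\le s\}$. Thus $G*\rho=0$ on $\{|y|>s\}$.

Suppose $S$ is $(D-1)$-thin. Then $S_0=S\cup\{0\}$ is a closed null set. Its complement is connected: for $y,y'\notin S_0$, the lines through $y$ or $y'$ that meet $S_0$ cover only a null set, so some third point is joined to both by segments avoiding $S_0$.

The integrable function $G*\rho$ is analytic off $S_0$, so it vanishes almost everywhere. Hence $\rho=(1-\Delta)(G*\rho)=0$, a contradiction.

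*(b) A submanifold of constant concentration.* The vMFs, including $v_0$, together with the Dirac measures form a weakly compact set. By taking limits, we find that for every $\theta\in S$, we have $v_\theta\in\mathcal V$ and $Uv_\theta$ is a vMF or a Dirac measure. Since $U$ is injective, all but at most two points of $S$ lie in the projection of one of the sets

$$\{(\theta,\eta):(v_\theta,v_\eta)\in\Gamma\},\qquad\{(\theta,\eta):(v_\theta,\delta_{\eta/|\eta|})\in\Gamma\},$$

where $\theta,\eta\neq0$. Each is the zero set of an analytic function, the squared distance to $\Gamma$.

By (a) and Lemma A.2, one of them contains the graph of an analytic map $\eta(\theta)$ over a hypersurface. On a connected piece of this hypersurface, $|\theta|$ is either constant or has a regular point. In both cases there is a connected analytic submanifold of dimension $D-2$ on which $|\theta|$ equals a constant $\kappa>0$.

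The norm $\|Uv_\theta\|$ is constant there. In the vMF case, $|\eta|$ therefore equals a constant $\hat\kappa>0$, because $\|v_\eta\|^2$ is a nonconstant analytic function of $|\eta|$.

Put $\mu=\theta/\kappa$ and $\hat\mu=\eta/|\eta|$. For some $c>0$, any two points of this submanifold satisfy

$$\hat H(\hat\mu\cdot\hat\mu')=c\,H_D(\mu\cdot\mu').\tag{9}$$

Here $H_D(\mu\cdot\mu')=\langle e_{\kappa\mu},e_{\kappa\mu'}\rangle$. In the vMF case, $\hat H$ is the same function with $\hat\kappa,\hat\tau$ in place of $\kappa,\tau$. In the Dirac case, $\hat H(t)=e^{\hat\tau t}$.

By (4) and the addition theorem for spherical harmonics,

$$H_D(t)=\sum_{l\ge0}a_l(\kappa)^2a_l(\tau)\frac{2l+D-2}{D-2}\,C_l^{D/2-1}(t),$$

where $C_l^\beta$ is the Gegenbauer polynomial. The coefficients decay faster than any exponential, so $H_D$ is entire. We have $(C_l^\beta)'=2\beta C_{l-1}^{\beta+1}$. Marking the dimension by a superscript, (4) also gives $a_l^{(D)}(s)=\frac sD\,a_{l-1}^{(D+2)}(s)$. Hence

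$$H_D'=\frac p{D^2}H_{D+2},\qquad p=\kappa^2\tau.\tag{10}$$

In particular, $H_D'(1)$ and $\hat H'(1)$ are positive. For nearby points, (9) becomes

$$\hat\mu\cdot\hat\mu'=g(\mu\cdot\mu'),\tag{11}$$

where $g=\hat H^{-1}\circ(cH_D)$ is analytic near $1$, $g(1)=1$, and $\gamma:=g'(1)>0$.

*(c) The function $g$ is affine.* Parametrize the submanifold near one point by projection to its tangent space. This gives $\mu(s)$ for small $s\in\mathbb R^{D-2}$, with orthonormal $\partial_a\mu(0)$ and $s_a=\partial_a\mu(0)\cdot\mu(s)$. For a symmetric traceless matrix $T$, put

$$n_T=\sum_{a,b}T_{ab}\,\partial_a\partial_b\mu(0),\qquad\hat n_T=\sum_{a,b}T_{ab}\,\partial_a\partial_b\hat\mu(0).$$

The vector $n_T$ is orthogonal to each $\partial_a\mu(0)$, and $n_T\cdot\mu(0)=-\operatorname{tr}T=0$. So all $n_T$ lie on one line.

Apply $\sum T_{ab}\partial_a\partial_b$ to the first point in (11) at $0$. With $t=\mu(0)\cdot\mu(s)$, this gives

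$$\hat n_T\cdot\hat\mu(s)=g'(t)\,n_T\cdot\mu(s)+g''(t)\,s^\top Ts.\tag{12}$$

The right side is $O(|s|^2)$, so $\hat n_T$ is orthogonal to $\hat\mu(0)$ and to each $\partial_a\hat\mu(0)$. These $D-1$ vectors are independent, since $|\hat\mu|=1$ and (11) gives $\partial_a\hat\mu(0)\cdot\partial_b\hat\mu(0)=\gamma\delta_{ab}$. So all $\hat n_T$ also lie on one line. Applying the same operator to (12) at $s=0$ yields

$$|\hat n_T|^2=\gamma|n_T|^2+2g''(1)\operatorname{tr}(T^2).$$

Because $D\ge4$, the matrices $T$ form a space of dimension at least two. Some $T\ne0$ therefore has $\hat n_T=0$, which gives $g''(1)\le0$. Next choose $T\ne0$ with $n_T=0$. The last identity forces $\hat n_T=0$ for this $T$, and (12) reduces to $g''(t)\,s^\top Ts=0$.

Along a ray on which $s^\top Ts\ne0$, the variable $t$ covers an interval. Thus $g''=0$, and

$$\hat H\big(1+\gamma(t-1)\big)=c\,H_D(t)\qquad\text{near }t=1.\tag{13}$$

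*(d) The parameters agree.* Put $h_N=H_N(1)$. Then $h_N=\mathbb Ee^X$, where $X=\kappa t_1+\kappa t_2+\tau t_3$ and the $t_i$ are the three inner products among three independent uniform vectors in $\mathcal S^{N-1}$.

The $t_i$ are pairwise independent. By sign symmetry, a mixed moment vanishes unless its three powers have equal parity. We also have

$$\mathbb Et_1^{2j}=\frac{(1/2)_j}{(N/2)_j},\qquad\mathbb E[t_2t_3|t_1]=\frac{t_1}N,\qquad\mathbb E[t_2^2t_3^2|t_1]=\frac{1+2t_1^2}{N(N+2)}.$$

Write $m_2=2\kappa^2+\tau^2$ and $m_4=2\kappa^4+\tau^4$. These identities give $\mathbb EX=0$ and

$$\mathbb EX^2=\frac{m_2}N,\qquad\mathbb EX^3=\frac{6p}{N^2},\qquad\mathbb EX^4=\frac{3m_2^2}{N^2}-\frac{6m_4}{N^2(N+2)},$$

$$\mathbb EX^5=\frac{60\,pm_2}{N^2(N+2)},\qquad\mathbb EX^6=\frac{15m_2^3}{N^3}+O(N^{-4}),\qquad\mathbb E|X|^7=O(N^{-7/2}).$$

Since $X$ is bounded uniformly in $N$,

$$h_N=1+\frac{m_2}{2N}+\frac{p+m_2^2/8}{N^2}+\frac{m_2^3/48+pm_2/2-m_4/4}{N^3}+o(N^{-3}).\tag{14}$$

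Differentiate (13) $n$ times at $1$ and use (10):

$$\gamma^n\hat H^{(n)}(1)=\frac{c\,p^n\,h_{D+2n}}{4^n\,((D/2)_n)^2}.$$

In the Dirac case, the left side is a nonzero geometric sequence, while the right side decays faster than any such sequence. So this case cannot occur.

In the vMF case, we obtain $(\gamma\hat p)^n\hat h_{D+2n}=c\,p^nh_{D+2n}$. Both $h_N$ and $\hat h_N$ tend to one. Hence $\gamma\hat p=p$ and $c=1$, and so $\hat h_{D+2n}=h_{D+2n}$ for all $n$. Comparing coefficients in (14) gives $\hat m_2=m_2$, $\hat p=p$ and $\hat m_4=m_4$.

The multisets $\{\kappa^2,\kappa^2,\tau^2\}$ and $\{\hat\kappa^2,\hat\kappa^2,\hat\tau^2\}$ thus have the same sum, product and sum of squares, so they are equal. Their repeated elements agree, which gives $\hat\kappa=\kappa$ and $\hat\tau=\tau$. Then $\|Uv_\theta\|=\|v_\theta\|$ on the submanifold, so $\alpha=1$. This proves case (ii).

*(e) Unbounded concentrations.* Suppose $S$ is unbounded. Integrating $UP_x=Q_x$ gives $U\sigma=q$. Since $q-\sigma\perp\sigma$,

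$$\alpha^2a_0(\tau)=\|q\|^2\ge a_0(\hat\tau).$$

Also, $\|v_\theta\|^2\to e^\tau$ as $|\theta|\to\infty$, whereas $\|Q_x\|^2\le e^{\hat\tau}$. Hence $\alpha^2e^\tau\le e^{\hat\tau}$.

The function $e^{-s}a_0(s)=\int e^{s(z_1-1)}d\sigma$ is strictly decreasing. The two inequalities therefore imply $\hat\tau\ge\tau$, and they imply $\alpha=1$ if $\hat\tau=\tau$. This proves case (iii).

In case (i), both marginals are uniform, so we may exchange the two families and replace $U$ by its inverse. If $\hat\theta$ is essentially bounded, steps (a)–(d) apply after this exchange. Otherwise the preceding argument also gives $\tau\ge\hat\tau$, and case (iii) applies. ∎

### A.9 Proof of Proposition 5.1

Let $\pi=\sigma$ and $x\sim v_{\kappa z}$. Then $x$ is uniform and $P_x=v_{\kappa x}$. Consider $Q_x=v_{b\kappa x}$ for $b\in\{1,2\}$, with $\hat\tau=\tau$. Put $n=M+1$, label the anchor by $*$, and define

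$$\psi=\frac{n\,e^{\tau z_*\cdot z_0}}{\sum_{i=0}^Me^{\tau z_*\cdot z_i}},\qquad\beta_{ij}=\mathbb E[\psi\,z_i\cdot z_j].$$

This expectation is over independent uniform latents, and $\{i,j\}$ ranges over pairs of distinct labels in $\{*,0,\dots,M\}$.

Let $\Psi$ be the mean of $\psi$ under the predicted posteriors. Up to an additive constant, the loss is $-\mathbb E[r(x_*,x_0)\log\Psi]$, with independent uniform inputs. We have $\mathbb E\Psi=\mathbb E\psi=1$.

Orthogonal invariance of $\psi$ gives $\mathbb E[\psi z_iz_j^\top]=\beta_{ij}I/D$ and $\mathbb E[\psi z_iz_i^\top]=I/D$. It also removes the odd powers of $\kappa$ when we expand the vMF densities. The diagonal terms cancel against the normalizers. As $\kappa\to0$,

$$\Psi=1+\frac{b^2\kappa^2}D\sum_{\{i,j\}}\beta_{ij}\,x_i\cdot x_j+O(\kappa^4),\qquad r=1+\frac{\lambda\kappa^2}D\,x_*\cdot x_0+O(\kappa^4),$$

where $\lambda=a_1(\tau)/a_0(\tau)$. The functions $\sqrt D\,x_i\cdot x_j$ are orthonormal. Expanding the logarithm and using $\mathbb E\Psi=1$ therefore gives

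$$-\mathbb E[r\log\Psi]=\frac{\kappa^4}{D^3}\Big(\frac{b^4}2\sum\beta_{ij}^2-b^2\lambda\beta_{*0}\Big)+O(\kappa^6).$$

Changing $b$ from $1$ to $2$ changes the bracket by $\frac{15}2\sum\beta_{ij}^2-3\lambda\beta_{*0}$.

Bessel's inequality gives $D\sum\beta_{ij}^2\le\mathbb E\psi^2\le n$. Put $t_i=z_*\cdot z_i$. As $\tau\to\infty$, we have $\lambda\to1$ and, by exchangeability,

$$\beta_{*0}\to\mathbb E\max_it_i\ge\tfrac12\mathbb E|t_0-t_1|\ge\tfrac12\mathbb E|t_0|\ge\frac{(\mathbb Et_0^2)^{3/2}}{2(\mathbb Et_0^4)^{1/2}}\ge\frac1{2\sqrt{3D}}.$$

The limit superior of the change is thus at most $\frac{15n}{2D}-\frac3{2\sqrt{3D}}$, which is negative for $D>75n^2$. Choose $\tau$ large and then $\kappa$ small. ∎
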